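# A Three-Halves Law for the Side-information That Lets Message Passing Cross Its Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Belief Propagation (BP) fails to find a small planted community when the signal-to-noise ratio is below a threshold $\lambda_c$. We ask how much side-information, of any kind, is needed at $\lambda=(1-\delta)\lambda_c$. The community holds a fixed small fraction $K/n$ of the nodes, and the average degree is $\omega(\log n)$ and $o(n)$. Revealing labels costs order $\delta n$ bits. We show that a helper who also sees the graph needs only $O(\delta^{3/2}n)$ bits. For small $\delta$, this gives recovery without side-information in time $\exp(O(\delta^{3/2}n))$.

In the Gaussian version of the model we prove matching lower bounds for all decoders that use $o(n/\log n)$ adaptive matrix-vector products: order $\delta n$ bits if the helper sees only the labels, and order $\delta^{3/2}n$ bits in general. In that setting, for $\delta\le1/2$, the optimal amount is $\min\{\delta^{3/2}K,\ \delta(K^2/n)\log(n/K)\}$ up to absolute constants. The near-threshold results extend to nondegenerate thresholds of rank-one models with finitely many labels and imperfect cues. At a Kesten–Stigum threshold of this kind, the exponents $1$ and $3/2$ become $2$ and $3$.

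***Index Terms*—** Subgraph detection, side-information, Belief Propagation, hard phase

## I. Introduction and Related Literature

Finding a small, densely connected group of nodes in a large graph is a basic inference problem. In the usual model, a set $S$ of about $K$ nodes is planted among $n$. Two nodes of $S$ are joined with probability $p$, and any other pair with probability $q<p$. The difficulty is governed by

$$\lambda=\frac{K^2(p-q)^2}{(n-K)q}.$$

When degrees are large and $\kappa=K/n$ is small, BP recovers $S$ above a threshold $\lambda_c\approx1/e$ and stalls below it [3], [4]. Exhaustive search succeeds at much smaller $\lambda$.

Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan [1], [2] gave BP a list of about $\alpha K$ suspected members, called cues, each correct with probability $\beta$. They showed that for fixed $\alpha,\beta,\lambda>0$ its error vanishes as $\kappa\to0$. Saad and Nosratinia [5] computed how other node-wise observations move the threshold. Revealed labels in block models are studied in [6], [7]. In all these works the form of the side-information is prescribed, and it is independent of the graph given the labels.

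This leaves open how little side-information can remove the threshold. The question also concerns running time, because an algorithm can try every possible hint. Guessing some labels and then running a fast algorithm is the standard way to enter a hard phase [8]–[10]. At relative distance $\delta$ below the threshold, it takes time $\exp(\Theta(\delta n))$. We know of no earlier improvement on this order.

Known lower bounds cover first-order methods [11], matrix-vector query algorithms for spiked matrices [12], and low-degree polynomials [13], [14]. They do not treat hints that depend on the observed matrix. In statistical physics, hardness is attributed to a free-energy barrier [15], whose height near a generic spinodal scales as $\delta^{3/2}n$. That heuristic supplies neither an algorithm nor a lower bound.

*Our Contributions:* We show that hints computed from the graph are more efficient than cues by a power of $\delta$. A message of $O(n/T^3)$ bits can advance the scalar recursion of BP by order $1/T$, provided the slope of the recursion is within $O(1/T)$ of one (Proposition 1). For query decoders in the Gaussian model, we prove a converse that allows an arbitrary helper (Proposition 2). Together these give the three-halves law (Theorem 1), a law that is uniform over small community sizes (Theorem 2), and the faster algorithm (Corollary 1).

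At a Kesten–Stigum threshold, our message is related to enumerating the top eigenspace, an idea used in [16]. The construction here also works at a nonlinear fixed point of BP, and it lets the exact analysis of BP resume afterwards. The converse starts from the Gaussian conditioning argument used in [12].

*Notation:* Logarithms are natural. "Whp" means with probability tending to one as $n\to\infty$, with $\kappa$, $\delta$ and the label distribution fixed. The value of the constant $C$ may change between occurrences. For vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and for random variables they are those of $L^2$. The orthogonal projection on $V$ is $\Pi_V$, and $Z$ is a standard Gaussian variable.

Section II defines the model and Section III the algorithm. Section IV proves the main results. Section V removes the helper, and Section VI concludes.

## II. System Model

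Node $i$ has a label $\sigma_i$ and an observed cue $c_i$, which may be constant. The pairs $(\sigma_i,c_i)$ are independent copies of a pair $(X,Y)$ with finitely many values and $|X|\le1$. Fix $\theta>0$ and put $\gamma=\theta^2$.

In the *graph model*, edges appear independently given the labels, with probabilities $(b+\theta\sqrt b\,\sigma_i\sigma_j)/n$. We assume $b/\log n\to\infty$ and $b/n\to0$. We set $A_{ij}=(\mathbf 1\{ij\text{ is an edge}\}-b/n)/\sqrt b$ and $A_{ii}=0$.

In the *Gaussian model*, $A=(\theta/n)\sigma\sigma^{\mathsf T}+W$. Here $W$ is symmetric, with independent centred Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it.

The hidden community is the case $X\sim\mathrm{Bernoulli}(\kappa)$, with $S=\{i:\sigma_i=1\}$ and expected size $K=\kappa n$. Then $\lambda=\gamma\kappa^2/(1-\kappa)$. The imperfect cues of [1] are a binary $Y$.

A *helper of rate $R$* sends a message $J\in\{1,\dots,\lceil e^{nR}\rceil\}$. It shares with the decoder an independent random seed $\omega$. The helper is *oblivious* if $J$ is a function of $(\sigma,c,\omega)$, and *graph-aware* if $J$ may also depend on $A$.

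The decoder maps $(A,c,J,\omega)$ to $\hat\sigma\in\mathbb R^n$. A *query decoder* accesses $A$ only through $o(n/\log n)$ adaptively chosen products $Av$, and has unlimited computing power. An *efficient decoder* uses a bounded number of such products and polynomial time. We measure quality by

$$\operatorname{snr}(\hat\sigma)=\frac{\gamma\langle\sigma,\hat\sigma\rangle^2}{n\|\hat\sigma\|^2},\qquad \operatorname{snr}(0)=0 .$$

Let $\eta_\mu(h,Y)$ be the posterior mean of $X$ given $Y$ and $h=\mu X+\sqrt\mu Z$. Let $D$ be the posterior variance. Put

$$\Psi(\mu)=\mathbb E\,\eta_\mu(h,Y)^2,\qquad \operatorname{mmse}(\mu)=\mathbb EX^2-\Psi(\mu),\qquad F=\gamma\Psi .$$

The function $\Psi$ is smooth on $[0,\infty)$, and $\Psi'=\mathbb ED^2\le1$ [17]. At large degree, BP follows the recursion $\mu\mapsto F(\mu)$ started at $0$. For the cues of [1], this is equation (11) of that paper. The recursion converges to the smallest fixed point of $F$, denoted $\mu_-$.

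We call $(\gamma_c,\mu_c)$ a *regular threshold* if $F_c=\gamma_c\Psi$ satisfies

$$F_c(\mu)>\mu\ \text{ on }[0,\mu_c),\qquad F_c(\mu_c)=\mu_c,\qquad F_c'(\mu_c)=1,\qquad F_c''(\mu_c)>0 .$$

Let $\mu_{\rm top}$ be the next fixed point of $F_c$. The case $\mu_c=0$ is a Kesten–Stigum threshold. It occurs for two sufficiently unequal communities with equal average degrees [7].

## III. Message Passing Algorithm

### A. Limits of iterative computations

In both models, $A=(\theta/n)\sigma\sigma^{\mathsf T}+W$ up to a matrix of norm $o(1)$. Given $\sigma$, the entries of $W$ on and above the diagonal are independent and centred, and they satisfy the following conditions:

- $n\operatorname{Var}W_{ij}$ is bounded, and tends to $1$ uniformly over $i\ne j$.
- $n\max_{i,j}\mathbb E|W_{ij}|^k\to0$ for each $k\ge3$.
- Almost surely, $\|W\|\le C$ for all large $n$ [18].

We call such a matrix $A$ *admissible*. Our upper bounds use only admissibility.

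A *program* is a fixed finite sequence of operations on vectors. Each operation is a multiplication by $A$, or a coordinatewise continuous function of earlier vectors with at most linear growth. The inputs are $\sigma$, $c$ and an independent standard Gaussian vector $\xi$.

To describe the limit, take a probability space generated by $(X,Y)$ and independent standard Gaussians $\Xi,g_1,g_2,\dots$. Let $\ell$ be the linear isometry that sends an orthonormal basis of its $L^2$ to $g_1,g_2,\dots$. The variables $\ell f$ are then jointly Gaussian and independent of $(X,Y,\Xi)$, with covariances $\langle f,f'\rangle$. Define the bounded operator

$$\mathsf Af=\theta\langle X,f\rangle X+\ell f+\ell^*f .$$

The adjoint $\ell^*f$ is the Onsager term. The next lemma restates state evolution; a similar operator form appears in [20].

**Lemma 1.** *For admissible $A$, the joint empirical law of the vectors of a program converges in probability, in quadratic Wasserstein distance. The limit is obtained by running the program on $(X,Y,\Xi)$ with $\mathsf A$ in place of $A$.*

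*Proof.* We apply the following theorem of [19], conditionally on $\sigma$. Let $W$ be as above. Let the side vectors be $\sigma$, $c$ and finitely many independent Gaussian vectors. For Lipschitz functions $\psi_t$, set

$$f^t=\psi_t(y^1,\dots,y^{t-1};\text{side vectors}),\qquad y^t=Wf^t-\sum_{s<t}\mathbb E[\partial_s\psi_t]\,f^s .$$

If the matrix $(\mathbb E\psi_s\psi_t)$ is nonsingular, the empirical law converges in quadratic Wasserstein distance. In the limit, under which these expectations are taken, $(y^t)$ is centred Gaussian with that covariance and is independent of the side variables.

By Gaussian integration by parts, the subtracted sum corresponds to $\ell^*f^t$. We now approximate each program vector in mean square by a Lipschitz function of such an iteration, by induction on the program.

For a coordinatewise operation, replace the function by a Lipschitz one that is close in $L^2$ of the limit law of its arguments. For a multiplication, use the current approximant as the next $f^t$. Add a small multiple of a fresh Gaussian side vector to ensure nonsingularity. The rank-one part converges because inner products do. Approximation errors grow by bounded factors, since $\|A\|$ and $\|\mathsf A\|$ are bounded. □

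If $g'\perp g$, then $\ell g'$ is centred and independent of $(X,Y,\Xi,\ell g)$. Therefore

$$f\text{ is a function of }(X,Y,\Xi,\ell g)\quad\Longrightarrow\quad \ell^*f\in\operatorname{span}(g).\tag{1}$$

### B. Clean variables

Let $\mathcal K$ be the $L^2$ closure of the variables that programs compute from the decoder's inputs. Every program operation is continuous in $L^2$, so $\mathcal K$ is closed under these operations. Call $f$ *clean* if both $f$ and $\ell^*f$ lie in $\mathcal K$. Clean variables form a linear space.

BP can be started from any clean $f\neq0$. Write $\nu=\operatorname{snr}(f)=\gamma\langle X,f\rangle^2/\|f\|^2$ and $s=\theta\langle X,f\rangle/\|f\|^2$. Then

$$s(\mathsf Af-\ell^*f)=\nu X+s\,\ell f$$

belongs to $\mathcal K$, and its noise has variance $\nu$. Applying $\eta_\nu$ gives a variable $f'$, which is clean by (1), and

$$\langle X,f'\rangle=\|f'\|^2=\Psi(\nu),\qquad \operatorname{snr}(f')=F(\nu).\tag{2}$$

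Unaided BP, in its approximate message passing form, starts at $h_0=\nu_0=0$ and computes

$$m_k=\eta_{\nu_k}(h_k,Y),\qquad \nu_{k+1}=F(\nu_k),\qquad h_{k+1}=\nu_{k+1}X+\theta\,\ell m_k .$$

By induction, $\gamma\langle m_i,m_j\rangle=\nu_{\min(i,j)+1}$. Indeed, if this holds for $i,j<k$, the noises of $h_0,\dots,h_k$ have the covariance of Brownian motion at times $\nu_0,\dots,\nu_k$. Then $m_0,\dots,m_k$ is a martingale, which gives the identity for $i,j\le k$.

Hence $m_k$ and $h_k$ converge in $L^2$. Their limits lie in $\mathcal K$ and satisfy

$$h=\mu_-X+\theta\,\ell m,\qquad m=\eta_{\mu_-}(h,Y).$$

The variable $m$ is clean and $\operatorname{snr}(m)=\mu_-$. At this fixed point define

$$r=X-m,\qquad d=\frac D{\|D\|},\qquad \chi=F'(\mu_-)=\gamma\|D\|^2,\qquad \Gamma=1+4\max\{\|dr\|,\ \|d^2\|\,\|r\|\}.$$

We assume $0<\chi\le1$.

### C. The algorithm and its derivation

Let $\mathsf Nf=d\cdot\ell f$. We state the algorithm in terms of limit variables. Proposition 1 turns it into a finite computation.

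**Algorithm 1: BP with a graph-aware hint, for an integer $T\ge1$**

1. Both parties run BP until it stalls, and compute $m$ and $d$.
2. The helper computes $e_k=\mathsf N^kr$ and $u=T^{-2}\sum_{k=1}^Te_k$.
3. The helper conveys the noisy version $z=u+\Xi$.
4. The decoder sets $v_{-1}=0$ and $v_0=dz$. With the constants $\zeta_t$ found below, it iterates
$$v_{t+1}=d\,\big(\mathsf Av_t-\mathbb E[d]\,v_{t-1}-\zeta_tm\big).$$
5. The decoder restarts BP from the best linear combination of $m$ and $v=\sum_{t=T}^{2T-1}v_t$.

The decoder does not cancel the Onsager term of $u$. That term delivers a copy of $T^{-2}r$ in each of $T$ consecutive iterations. The copies add in amplitude, whereas their costs add in squares. After $T$ iterations the uncancelled term is exactly zero, so the later iterates are clean.

**Lemma 2.** *The variable $u$ is a limit of programs in $(X,Y)$, and $\|u\|^2=\operatorname{mmse}(\mu_-)/T^3$. For a decoder with inputs $(Y,z)$ and suitable $\zeta_t$, the variable $v$ is clean and orthogonal to $m$, and*

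$$\operatorname{snr}(v)\ge\frac{\chi^{2T}}{\Gamma^2T}.$$

*Proof.* Let $f,f'\perp m$, and let $\phi,\phi'$ be bounded functions of $(h,Y)$. The pair $(\ell f,\ell f')$ is independent of $(X,Y,\Xi,\ell m)$. Thus $\phi\,\ell f$ is orthogonal to every function of these four variables, and

$$\langle\phi\,\ell f,\ \phi'\ell f'\rangle=\mathbb E[\phi\phi']\langle f,f'\rangle,\qquad \ell^*(\phi\,\ell f)=\mathbb E[\phi]\,f.\tag{3}$$

Let $\mathcal H_0$ consist of the functions of $(X,Y,\Xi,\ell m)$ that are orthogonal to $m$. It contains $r$, $dr$ and $d\,\Xi$. Let $\mathcal H_{k+1}$ be spanned by the variables $\phi\,\ell f$ with $f\in\mathcal H_k$. By (3) and induction, these spaces are orthogonal to each other and to $m$. Also $\mathsf N$ maps $\mathcal H_k$ isometrically into $\mathcal H_{k+1}$, which gives the value of $\|u\|^2$.

By (1) and (3), $\ell^*e_0\in\operatorname{span}(m)$ and $\ell^*e_k=\mathbb E[d]\,e_{k-1}$ for $k\ge1$. So the helper can compute each $\ell e_k$ from $\mathsf Ae_k$, and hence can compute $u$.

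Put $\varepsilon_k=T^{-2}\mathbf 1\{1\le k\le T\}$, and define

$$u_t=\sum_{k\ge0}\varepsilon_{t+k}e_k,\qquad a_0=0,\qquad a_{t+1}=\sqrt\chi\,(a_t+\varepsilon_t).$$

Thus $u_0=u$. Starting from $v_0=d\,\Xi+du_0$, define

$$v_t=\mathsf Nv_{t-1}+d\,(a_tr+u_t),\qquad t\ge1.\tag{4}$$

We check that these are the iterates of step 4. Each $v_t$ is orthogonal to $m$. Only its $\mathcal H_0$ component correlates with $r$, and $\mathbb E[dr^2]=\|D\|$. Hence

$$\theta\langle X,v_t\rangle=\theta\|D\|(a_t+\varepsilon_t)=a_{t+1}.$$

By (3), $\ell^*(de_k)=e_{k-1}$ for $k\ge1$. Together with (1), this gives constants $\zeta_t'$ such that

$$\ell^*v_t=\mathbb E[d]\,v_{t-1}+u_{t+1}+\zeta_t'm.\tag{5}$$

With $\zeta_t=\zeta'_t+a_{t+1}$, we obtain

$$\mathsf Av_t-\mathbb E[d]\,v_{t-1}-\zeta_tm=a_{t+1}r+\ell v_t+u_{t+1}.$$

Multiplying by $d$ gives (4). So every $v_t$ lies in $\mathcal K$. For $t\ge T$ we have $u_{t+1}=0$, and (5) shows that $v_t$ is clean.

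It remains to estimate signal and noise. We always have $a_t\le1/T$, and $a_{t+1}\ge\chi^T/T$ for $T\le t<2T$. Therefore $\theta\langle X,v\rangle\ge\chi^T$. Unrolling (4),

$$v_t=\mathsf N^t(d\,\Xi)+\sum_{s=1}^ta_s\mathsf N^{t-s}(dr)+\sum_{k=0}^T\sum_{s=0}^t\varepsilon_{s+k}\mathsf N^{t-s}(de_k).$$

Each $de_k$ lies in $\mathcal H_k$ and has norm at most $M=(\Gamma-1)/4$. In each sum over $s$, the terms lie in different spaces $\mathcal H_j$ and so are orthogonal.

For $t<2T$, the first sum thus has norm at most $M\sqrt{2T}/T$. In the double sum, each $k$ contributes at most $T$ nonzero terms, so its norm is at most $(T+1)M\sqrt T/T^2$. These two bounds total at most $4M/\sqrt T$. The variables $\mathsf N^t(d\,\Xi)$ are orthonormal, so $\|v\|\le\sqrt T+4M\sqrt T=\Gamma\sqrt T$. □

Step 3 uses the likelihood encoder of channel simulation [21], [22]. We take a pairwise independent codebook, so that the decoder can generate a codeword quickly.

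**Lemma 3.** *Let $u\in\mathbb R^n$ be a function of $(A,\sigma,c)$ with $\|u\|^2/n\to s$ in probability, and let $R>s/2$. There is a graph-aware helper of rate $R$, and a vector $z$ computed from $(J,\omega)$ in polynomial time, such that $(A,\sigma,c,z)$ is within total variation $o(1)$ of $(A,\sigma,c,u+\xi)$.*

*Proof.* Let the seed contain independent uniform $U,U'\in[0,1]^n$. Obtain $z_j$ by applying the Gaussian quantile function to each coordinate of $U+jU'\bmod1$. These vectors are standard Gaussian and pairwise independent.

Fix $R'\in(s/2,R)$. Let $L(z)=\exp(\langle u,z\rangle-\|u\|^2/2)$ and $\tilde L=L\,\mathbf 1\{L\le e^{nR'}\}$. The helper chooses $J=j$ with probability proportional to $\tilde L(z_j)$, or $J=1$ if all weights vanish. Set $z=z_J$.

Under $\mathcal N(u,I)$, we have $L\le e^{nR'}$ whp. Given $u$, take any test function $\phi$ with values in $[0,1]$. The average of $\tilde L(z_j)\phi(z_j)$ over $j$ has mean $\mathbb E\phi(u+\xi)+o(1)$ and variance at most $e^{n(R'-R)}$. Dividing by the same average for $\phi=1$ gives $\mathbb E\phi(z_J)=\mathbb E\phi(u+\xi)+o(1)$, uniformly in $\phi$. □

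## IV. Asymptotic Error Analysis

### A. Achievability

Say that a rate *attains* $\mu$ if the following holds for some $\nu\ge\mu$. For every $\epsilon>0$, a helper of that rate and an efficient decoder produce $\hat\sigma\in[-1,1]^n$ such that, whp, both $\langle\sigma,\hat\sigma\rangle/n$ and $\|\hat\sigma\|^2/n$ are within $\epsilon$ of $\Psi(\nu)$. The output then has mean squared error close to $\operatorname{mmse}(\nu)$ and $\operatorname{snr}$ close to $F(\nu)$.

**Proposition 1.** *Let $A$ be admissible, $0<\chi\le1$ and $T\ge1$. With a graph-aware helper, every rate $R>\operatorname{mmse}(\mu_-)/(2T^3)$ attains every iterate of $F$ started at*

$$\mu_-+\frac{\chi^{2T}}{\Gamma^2T}.$$

*Proof.* Since $v\perp m$, the projection of $X$ on $\operatorname{span}(m,v)$ is a clean variable whose $\operatorname{snr}$ is $\mu_-+\operatorname{snr}(v)$. Apply (2) repeatedly, and use Lemma 2 and the monotonicity of $F$. This gives the required output as an element of $\mathcal K$.

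Approximate it in $L^2$ by a finite program in $(Y,z)$, truncated to $[-1,1]$. That program is continuous in $z$. We may therefore replace $u$ by a sufficiently close finite program in $(X,Y)$ that still has $\|u\|^2/2<R$. Lemmas 3 and 1 finish the proof. □

For comparison, an oblivious helper can reveal the labels of a random $\epsilon$-fraction of the nodes, chosen by the seed. Any rate above $\epsilon$ times the entropy of $X$ suffices. The revealed labels are additional cues, so by (2) this attains every iterate, started at $0$, of

$$F_\epsilon=F+\epsilon\gamma\operatorname{mmse}=(1-\epsilon)F+\epsilon\gamma\,\mathbb EX^2.\tag{6}$$

### B. Converse

Let $B$ be an independent standard Brownian motion in $\mathbb R^n$. Put $h(\mu)=\mu\sigma+B(\mu)$ and $m_i(\mu)=\eta_\mu(h_i(\mu),c_i)$. Fix $\bar\mu$ such that

$$G=\frac{\bar\mu-F(\bar\mu)}{\gamma}>0 .$$

Then $\bar\mu>\mu_-$. Fix also $\mu_0$, either $0$ or a number in $(0,\mu_-)$. Define

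$$\varphi_i=(\sigma_i-m_i(\mu_0))^2-(\sigma_i-m_i(\bar\mu))^2,\qquad I_1=\sup_{s\ge0}\Big\{\frac{sG}3-\log\mathbb Ee^{s(\varphi_1-\mathbb E\varphi_1)}\Big\}.$$

The $\varphi_i$ are i.i.d., with mean $\Psi(\bar\mu)-\Psi(\mu_0)$.

Call a family of subspaces *small* if it has $e^{o(n)}$ members of dimension $o(n)$, and is determined by $c$, the path $h$ on $[0,\bar\mu]$, and independent randomness. Let $I_2$ be any number such that every small family satisfies

$$\mathbb P\Big(\max_V\|\Pi_V(\sigma-m(\bar\mu))\|^2\ge nG/3\Big)\le e^{-nI_2+o(n)}.\tag{7}$$

**Proposition 2.** *The value $I_2=G/6$ is always allowed. In the Gaussian model, every query decoder has $\operatorname{snr}(\hat\sigma)\le\bar\mu$ whp in each of two cases: the helper is oblivious and $R<I_2$, or the helper is graph-aware and $R<\min\{I_1,I_2\}$.*

*Proof.* Suppose $y$ has independent coordinates with $\mathbb Ee^{ty_i}\le e^{\rho t^2/2}$ for all $t$. Let $g$ be a standard Gaussian vector and $0<s<1$. Then

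$$\mathbb Ee^{s\|\Pi_Vy\|^2/(2\rho)}=\mathbb Ee^{\sqrt{s/\rho}\,\langle\Pi_Vg,\,y\rangle}\le(1-s)^{-\dim V/2}.$$

For $\dim V=o(n)$, Markov's inequality with $s\to1$ gives

$$\mathbb P(\|\Pi_Vy\|^2\ge nx)\le e^{-nx/(2\rho)+o(n)}.\tag{8}$$

Given $c$ and the path up to $\bar\mu$, the labels are independent, lie in $[-1,1]$, and have means $m(\bar\mu)$. So (8) applies with $\rho=1$, and a union bound gives $I_2=G/6$.

*Step 1: queries as Gaussian observations.* If $\mu_0>0$, precede the decoder by a fixed number of unaided BP iterations, whose output has $\operatorname{snr}>\mu_0$ whp. Query that output as well. This *first stage* does not depend on $J$. Also append $\hat\sigma$ as a last query. By linearity we may assume that all queries $v_1,\dots,v_N$ are orthonormal, with $N=o(n/\log n)$.

Fix the message to be $j$. Let $\Pi_t$ project on the first $t$ queries, and put $s_t=\theta\langle\sigma,v_t\rangle/\sqrt n$. The component $\Pi_{t-1}Av_t$ is known from earlier answers, since $A$ is symmetric.

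Given $\sigma$ and the past, the restriction of $W$ to the orthogonal complement of the earlier queries still has its original Gaussian law. The remaining component of $\sqrt nAv_t$ can therefore be generated as

$$(I-\Pi_{t-1})y_t+g_t'v_t,\qquad y_t=s_t\sigma+g_t,$$

with fresh $g_t\sim\mathcal N(0,I)$ and $g'_t\sim\mathcal N(0,1)$.

*Step 2: rounding.* Round $s_t$ away from zero to a nonzero multiple $\hat s_t$ of $1/n$. Let $\hat{\mathbb P}$ be the law of the run when $y_t=\hat s_t\sigma+g_t$. We have $\sum_t(s_t-\hat s_t)^2\|\sigma\|^2\le N/n$. Hence the two laws of a single run have relative entropy $o(1)$, and so total variation distance $o(1)$.

Their log-likelihood ratio also has sub-Gaussian tails with bounded variance. Thus, for every $\epsilon>0$ and every event $E$,

$$\mathbb P(E)\le e^{\epsilon n}\,\hat{\mathbb P}(E)+e^{-\Omega(n^2)}.\tag{9}$$

These statements also hold conditionally on $(\sigma,c,\omega)$ and any initial part of the run.

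We realize $\hat{\mathbb P}$ on the Brownian path by setting

$$\tau_t=\sum_{k\le t}\hat s_k^2,\qquad y_t=\frac{h(\tau_t)-h(\tau_{t-1})}{\hat s_t}.$$

This has the right law by the Markov property. Since $|s_t|\le\theta$,

$$0\le\tau_t-\gamma\|\Pi_t\sigma\|^2/n\le(2\theta+1)N/n=o(1).$$

*Step 3: what success implies.* Let $E_j$ be the event that the run with message $j$ has $\operatorname{snr}>\bar\mu$. On $E_j$ there is a first $t$ with $\tau_t>\bar\mu$. Put $V=\operatorname{span}(v_1,\dots,v_t,m(\bar\mu))$.

This subspace is determined by $c$, $\omega$, the variables $g'_k$, the path on $[0,\bar\mu]$, and the list $(\hat s_1,\dots,\hat s_{t-1})$. There are at most $(Cn)^N=e^{o(n)}$ lists, so $V$ belongs to a small family. Since $m(\bar\mu)\in V$,

$$\Psi(\bar\mu)+G-o(1)\le\frac{\|\Pi_V\sigma\|^2}n=\frac{\|\sigma\|^2-\|\sigma-m(\bar\mu)\|^2}n+\frac{\|\Pi_V(\sigma-m(\bar\mu))\|^2}n.\tag{10}$$

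Let $\mathcal E(\mu)$ be the event that $\|\sigma\|^2-\|\sigma-m(\mu)\|^2\le n(\Psi(\mu)+G/4)$. It holds whp by the law of large numbers.

*Step 4: oblivious helpers.* The message is fixed once $(\sigma,c,\omega)$ is given. So we may pass to $\hat{\mathbb P}$ at a cost of $o(1)$, and drive all messages by the same Brownian path. By (10) and (7),

$$\hat{\mathbb P}(E_j\cap\mathcal E(\bar\mu))\le e^{-nI_2+o(n)}.$$

Summing over $j$ proves the claim when $R<I_2$.

*Step 5: graph-aware helpers.* Now only the first stage is common to all messages. Let $\mathcal T$ consist of $(\sigma,c,\omega)$ and the first-stage answers. By Step 2,

$$\mathbb P\Big(\bigcup_jE_j\Big)\le\mathbb E\min\Big\{1,\sum_j\mathbb P(E_j\mid\mathcal T)\Big\}\le\hat{\mathbb E}\min\Big\{1,e^{\epsilon n}\sum_j\hat{\mathbb P}(E_j\mid\mathcal T)\Big\}+o(1).$$

Let $\mathcal E'$ be the event that $\mathcal E(\mu_0)$ holds and the clock $\tau$ is at least $\mu_0$ at the end of the first stage. It holds whp. It is determined by $\mathcal T$ and the part of the path used in that stage.

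Conditioning also on that part of the path leaves $\hat{\mathbb P}(E_j\mid\mathcal T)$ unchanged, because later answers use fresh increments. The last display is therefore at most

$$e^{\epsilon n}\sum_j\hat{\mathbb P}(E_j\cap\mathcal E')+o(1).$$

On $E_j\cap\mathcal E'$, inequality (10) gives

$$\sum_i(\varphi_i-\mathbb E\varphi_i)+\|\Pi_V(\sigma-m(\bar\mu))\|^2\ge n\,(3G/4-o(1)).$$

One of the two terms is thus at least $nG/3$. By Chernoff's bound and (7), this has probability at most $e^{-n\min\{I_1,I_2\}+o(n)}$. Choose $\epsilon<\min\{I_1,I_2\}-R$. □

### C. Main results

For a regular threshold, put $w=\sqrt\delta$ if $\mu_c>0$, and $w=\delta$ if $\mu_c=0$.

**Theorem 1.** *Let $(\gamma_c,\mu_c)$ be a regular threshold, and fix $\mu_*\in(\mu_c,\mu_{\rm top})$. There are $C,\delta_0>0$, depending only on $\mu_*$ and the law of $(X,Y)$, such that the following holds for $0<\delta<\delta_0$ and $\gamma=(1-\delta)\gamma_c$.*

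*(a) In both models, an efficient decoder achieves $\operatorname{snr}(\hat\sigma)>\mu_*$ whp with an oblivious helper of rate $Cw^2$, or with a graph-aware helper of rate $Cw^3$.*

*(b) In the Gaussian model, every query decoder has $\operatorname{snr}(\hat\sigma)\le\mu_c+C\delta$ whp if the helper is oblivious of rate at most $w^2/C$, or graph-aware of rate at most $w^3/C$.*

*Proof.* Fix $\mu^\circ\in(\mu_*,\mu_{\rm top})$. By regularity there is $C_1$ such that

$$(\mu-\mu_c)^2/C_1\le F_c(\mu)-\mu\le C_1(\mu-\mu_c)^2\qquad\text{on }[0,\mu^\circ].\tag{11}$$

Also $F(\mu)-\mu=(1-\delta)(F_c(\mu)-\mu)-\delta\mu$. Take $\bar\mu=\mu_c$ if $\mu_c>0$, and $\bar\mu=\delta/(2C_1)$ otherwise. For a constant $C_2$, these relations give:

1. $F(\mu)>\mu$ for $\mu\in[0,\mu^\circ]$ with $|\mu-\mu_c|\ge C_2w$.
2. $\mu-F(\mu)\le C_2w^2$ on $[0,\mu^\circ]$.
3. $\bar\mu-F(\bar\mu)\ge w^2/C_2$.

In particular $\mu_c-C_2w\le\mu_-\le\bar\mu$, so $\chi\ge1-Cw$. We also have $\chi\le1$. If $\mu_->0$, this follows from $F(\mu)>\mu$ below $\mu_-$, and otherwise $\chi=1-\delta$. Since $D\le1$, we have $\Gamma\le1+4\sqrt{\gamma/\chi}\le C$.

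(a) Take $T=\lceil t_0/w\rceil$ for a small constant $t_0$. For small $\delta$ we have $T\le2t_0/w$ and $\chi^{2T}\ge1/2$. The gain in Proposition 1 is then at least $w/(4t_0\Gamma^2)$, which exceeds $2C_2w$ if $t_0$ is small enough. By fact 1, the iterates of $F$ pass $\mu^\circ$. The rate required is at most

$$\operatorname{mmse}(\mu_-)\,w^3/t_0^3.\tag{12}$$

For the oblivious helper, take $\epsilon=Cw^2$ in (6). By fact 2 and $\operatorname{mmse}(\mu^\circ)>0$, we get $F_\epsilon(\mu)>\mu$ throughout $[0,\mu^\circ]$. In both cases the output has $\operatorname{snr}>\mu^\circ$ whp.

(b) Choose $\mu_0$ with $\bar\mu-\mu_0\le Cw$. By fact 3, $G\ge w^2/C$. So $I_2=G/6$ settles the oblivious case.

Next, $|\varphi_1|\le4$ and $|\varphi_1|\le4|m_1(\bar\mu)-m_1(\mu_0)|$. The martingale property gives

$$\mathbb E\varphi_1^2\le16(\Psi(\bar\mu)-\Psi(\mu_0))\le Cw .$$

For $0\le s\le1/4$, it follows that $\log\mathbb Ee^{s(\varphi_1-\mathbb E\varphi_1)}\le s^2\mathbb E\varphi_1^2\le Cs^2w$. Taking $s$ to be a small multiple of $w$ yields $I_1\ge w^3/C$. Apply Proposition 2. □

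We now verify regularity for a small hidden community, and determine the dependence on its size.

**Theorem 2.** *There are absolute constants $C,\kappa_0>0$ with the following property. Let $X\sim\mathrm{Bernoulli}(\kappa)$ with $\kappa\le\kappa_0$, and let there be no cues. There is a regular threshold with $\mu_c>0$, whose value $\lambda_c$ tends to $1/e$ as $\kappa\to0$. For $0<\delta\le1/2$ and $\lambda=(1-\delta)\lambda_c$, put*

$$R^*=\min\big\{\delta^{3/2}\kappa,\ \ \delta\kappa^2\log(1/\kappa)\big\}.$$

*(a) In both models, a graph-aware helper of rate $CR^*$ and an efficient decoder give a set $\hat S$ with $|\hat S\,\Delta\,S|\le Ke^{-1/(C\kappa)}$ whp.*

*(b) In the Gaussian model, with any helper of rate at most $R^*/C$, every set output by a query decoder satisfies $|\hat S\cap S|^2\le12\kappa K|\hat S|$ whp.*

*Proof.* All constants in this proof are absolute, and $\kappa$ is small. We have $F=\lambda f_\kappa$, where

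$$f_\kappa(\mu)=(1-\kappa)\,\mathbb E\frac{L^2}{1-\kappa+\kappa L},\qquad L=e^{\sqrt\mu Z-\mu/2}.$$

Differentiating in $\mu$ applies $\tfrac12L^2\partial_L^2$ to the integrand. After one or two such differentiations, the integrand is still bounded by $CL^2$. Hence $f_\kappa\to e^\mu$ in $C^2[0,12]$.

The function $\mu e^{-\mu}$ has a unique, nondegenerate maximum at $1$. So $\lambda_c=\max_{[0,12]}\mu/f_\kappa(\mu)$ is a regular threshold, with $\lambda_c\to1/e$ and $\mu_c\to1$. Moreover (11) holds on $[0,12]$ with an absolute constant, and $1/(6\kappa^2)\le\gamma\le1/\kappa^2$.

Tilting the expectation by $L$ gives a law under which $L\ge e^{\mu/2}$ with probability $1/2$. Thus $f_\kappa(\mu)\ge\frac{1-\kappa}4\min\{e^{\mu/2},1/\kappa\}$. For $0\le\epsilon\le1/24$, this implies

$$(1-\epsilon)F(\mu)\ge\tfrac1{24}\min\{e^{\mu/2},1/\kappa\}>\mu\qquad\text{on }[12,\ 1/(25\kappa)].\tag{13}$$

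(a) First use (6) with $\epsilon=150\delta\kappa$, at rate $C\delta\kappa^2\log(1/\kappa)$. On $[0,12]$,

$$F_\epsilon(\mu)\ge(1-2\delta)\mu+25\delta>\mu .$$

By (13), the iterates pass $1/(25\kappa)$.

If the other term of $R^*$ is smaller, then $\delta\le\kappa^2\log^2(1/\kappa)$, so $\delta$ is small. We repeat the proof of Theorem 1(a) with $\mu^\circ=12$. The posterior variance is at most $2\kappa$ times the likelihood ratio, so $\mathbb ED^4\le C\kappa^4$. Also $\mathbb ED^2=\chi/\gamma\ge\kappa^2/2$ and $|r|\le1$. Hence $\Gamma\le C$. Since $\operatorname{mmse}\le\kappa$, the rate (12) is at most $C\delta^{3/2}\kappa$. By (13), the iterates again pass $1/(25\kappa)$.

The Bhattacharyya bound gives $\operatorname{mmse}(\mu)\le\frac12\sqrt\kappa\,e^{-\mu/8}$. Set $\hat S=\{i:\hat\sigma_i>1/2\}$. Then whp

$$|\hat S\,\Delta\,S|\le4\|\hat\sigma-\sigma\|^2\le4n\sqrt\kappa\,e^{-1/(200\kappa)}\le Ke^{-1/(C\kappa)}.$$

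(b) Take $\bar\mu=\mu_c$, so that $G=\delta\mu_c/\gamma\ge\delta\kappa^2/2$. By (11), we can choose $\mu_0$ with $\bar\mu-\mu_0\le C\sqrt\delta$.

*The exponent $I_1$.* Let $L_0$ and $\bar L$ be the values of $\exp(h_1(\mu)-\mu/2)$ at $\mu_0$ and $\bar\mu$. Given $\sigma_1$, each of their moments is bounded, and $\mathbb E[(\bar L-L_0)^4\mid\sigma_1]\le C\delta$. The posterior mean is $\kappa L/(1-\kappa+\kappa L)$, which is $2\kappa$-Lipschitz in $L$. Therefore

$$|\varphi_1|\le4\kappa|\bar L-L_0|\,\big(\sigma_1+\kappa(L_0+\bar L)\big),\qquad |\varphi_1|\le\min\{1,\ 4\kappa|\bar L-L_0|\}.$$

For $0\le s\le\log(1/\kappa)$, convexity gives $e^{s|\varphi_1|}\le1+|\varphi_1|/\kappa\le1+4|\bar L-L_0|$. Conditioning on $\sigma_1$ and using Cauchy–Schwarz,

$$\log\mathbb Ee^{s(\varphi_1-\mathbb E\varphi_1)}\le s^2\,\mathbb E\big[\varphi_1^2e^{s|\varphi_1|}\big]\le Cs^2\kappa^3\sqrt\delta .$$

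Optimizing over this range of $s$ gives $I_1\ge R^*/C$.

*The exponent $I_2$.* If $\delta\le\kappa^2$, then $G/6\ge R^*/12$ already. Suppose $\delta>\kappa^2$, so that $G\ge\kappa^4/2$.

Call node $i$ *heavy* if $m_i(\bar\mu)>\sqrt\kappa$. By Markov's inequality with the twelfth moment, this has probability at most $C\kappa^6$. The probability of at least $nG/12$ heavy nodes is thus at most $(C\kappa^6/G)^{nG/12}\le\kappa^{nG/12}$.

A centred Bernoulli variable with parameter $x\le1/2$ has moment generating function at most $\exp(t^2/(4\log(1/x)))$, by the Kearns–Saul inequality [23]. Let $y$ be $\sigma-m(\bar\mu)$ with the heavy coordinates set to zero. Conditionally on the path up to $\bar\mu$, (8) applies to $y$ with $\rho=1/\log(1/\kappa)$. Since

$$\|\Pi_V(\sigma-m(\bar\mu))\|^2\le2\|\Pi_Vy\|^2+2\,\#\{\text{heavy nodes}\},$$

we may take $I_2=G\log(1/\kappa)/24\ge R^*/48$.

Proposition 2 now gives $\operatorname{snr}(\mathbf 1_{\hat S})\le\mu_c\le2$ whp. With $\gamma\ge1/(6\kappa^2)$, this is the claim. □

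For Gaussian query decoders, the optimal strategy therefore changes when $\delta$ is of order $\kappa^2\log^2(1/\kappa)$. From there up to $\delta=1/2$, revealing labels is optimal within a constant factor among all forms of side-information. Closer to the threshold, Algorithm 1 is optimal within a constant factor.

## V. Recovery Without Side-information

**Corollary 1.** *Under the assumptions of Theorem 1, and for small enough $\delta$, an algorithm with no helper achieves $\operatorname{snr}(\hat\sigma)>\mu_*$ whp in time $e^{Cw^3n}\operatorname{poly}(n)$. This holds in both models.*

*Proof.* Hold out each pair $i<j$ independently with probability $\delta$. Form $A'$ by zeroing the held-out entries and the diagonal, and dividing by $\sqrt{1-\delta}$. This matrix is admissible, with parameter $(1-\delta)^2\gamma_c$.

Run the decoder of Theorem 1(a) on $A'$ for every message of rate $R=Cw^3$. By the proof of that theorem, whp some output $v\in[-1,1]^n$ has $\operatorname{snr}(v)>\mu^\circ$ and $\|v\|^2/n\ge\mu_*/\gamma_c$. Discard the outputs that violate this norm bound. Score the others by

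$$\Lambda(v)=\frac2{\delta\theta n}\sum_{\text{held-out }i<j}A_{ij}v_iv_j .$$

Condition on the labels, cues, seed, held-out positions and $A'$. The indicator matrix of held-out pairs is whp within $o(n)$ of $\delta\mathbf 1\mathbf 1^{\mathsf T}$ in operator norm. So the conditional mean of $\Lambda(v)$ is $\langle\sigma,v\rangle^2/n^2+o(1)$, uniformly in $v$.

The sum has independent terms and variance at most $\delta n$. The terms are Gaussian or uniformly $o(1)$. By the Gaussian tail bound or Bernstein's inequality, a deviation of $2n\sqrt{\delta R}$ has probability at most $e^{-2nR+o(n)}$.

Hence whp all scores are accurate to within $4\sqrt{R/\delta}/\theta+o(1)=O(\delta^{1/4})$. The output that maximizes $\Lambda(v)/\|v\|^2$ has $\operatorname{snr}\ge\mu^\circ-O(\delta^{1/4})>\mu_*$. □

For a small hidden community, the exponent is $O(\delta^{3/2}n)$, against order $\delta n$ for guessing labels. At a regular Kesten–Stigum threshold it is $O(\delta^3n)$, against order $\delta^2n$.

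## VI. Conclusions

Near a regular threshold, side-information that ignores the graph lets BP cross at rate of order $w^2$, while side-information computed from the graph does so at rate of order $w^3$. Both orders are optimal for query decoders in the Gaussian model. The second matches the order of the area between $F$ and the diagonal, which is the free-energy barrier up to a constant factor.

The converse is not proved for the graph model, and it is not a lower bound on the running time of arbitrary algorithms. The upper bounds require degrees that grow faster than $\log n$. The sharp constants, the bounded-degree case and degenerate thresholds are not settled here.
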